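\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cC}{\mathcal C}
\allowdisplaybreaks

\begin{document}

\title{\bf Hierarchic control for coupled fourth order parabolic equations:
unweighted follower costs under sign or rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stackelberg--Nash null controllability of $n$ coupled fourth order
parabolic equations, when the followers track the whole state and the leader may
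act on a single equation. The known result, for two equations, requires a
singular weight in the follower costs and large penalization parameters. We
remove both requirements when the followers share an observation set meeting the
leader's region and the coupling matrix satisfies one of two conditions, in a
ball of the intersection, near the initial and final times. Either it is bounded,
measurable and tridiagonal, with sub- and superdiagonal entries of strict sign
and the leader in the first equation, or it is constant and satisfies Kalman's
condition. The targets are assumed to decay like $\exp(-M(T-t)^{-1/3})$, and we
show that the exponent $1/3$ cannot be lowered. For general cascade couplings we
keep a weaker singular weight, and remove the intersection condition and, for a
common observation set, the largeness of the parameters.
\end{abstract}

\section{Introduction and main results}

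Fix $T>0$ and integers $N,m\ge1$, $n\ge2$. Let $\Omega\subset\mathbb R^N$ be a
bounded domain of class $C^\infty$, $Q=\Omega\times(0,T)$ and
$\Sigma=\partial\Omega\times(0,T)$. Let $\omega$, $\omega_i$ and $O_{i,d}$
$(i=1,\dots,m)$ be nonempty open subsets of $\Omega$ with
$\omega_i\cap\omega=\emptyset$. For a set $E$, we write $\chi_E$ for its indicator
and $\|\cdot\|_E$ for the norm of $L^2(E)$. The same notation is used for spaces
of scalar and of vector functions.

The state $y=(y_1,\dots,y_n)^\top$ is governed by
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t+\Delta^2y+Ay=Bg\chi_\omega+\sum_{i=1}^mB_ih_i\chi_{\omega_i}&\text{in }Q,\\[1mm]
y=\Delta y=0&\text{on }\Sigma,\\[1mm]
y(\cdot,0)=y^0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $A=(a_{jk})\in L^\infty(Q;\mathbb R^{n\times n})$, and $B,B_i$ are constant
real matrices with $n$ rows. The leader chooses $g\in L^2(\omega\times(0,T))$ and
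the $i$-th follower chooses $h_i\in H_i:=L^2(\omega_i\times(0,T))$. Their costs are
$J(g)=\frac12\|g\|^2_{\omega\times(0,T)}$ and
\[
J_i(g;h_1,\dots,h_m)=\frac{\alpha_i}2\|y-y_d^i\|^2_{O_{i,d}\times(0,T)}
+\frac{\mu_i}2\|\rho h_i\|^2_{\omega_i\times(0,T)},
\]
where $\alpha_i,\mu_i>0$, $y_d^i\in L^2(O_{i,d}\times(0,T))$, and
$\rho:(0,T)\to(0,\infty)$ is measurable with $\inf\rho>0$. The case of main
interest is $\rho\equiv1$.

\begin{definition}
Given $g$, we call $(\bar h_1,\dots,\bar h_m)$ a Nash equilibrium if each
$\bar h_i$ minimizes $J_i$ over $H_i$ when the other followers use $\bar h_j$. If
the equilibrium is unique and the resulting state satisfies $y(\cdot,T)=0$, we
call $g$ a null control.
\end{definition}

Our assumptions on $A$ concern only two \emph{end cylinders}
\[
U^-\times(0,t_1)\quad\text{and}\quad U^+\times(T-t_1,T),
\]
where the open balls $U^\pm\subset\omega$ and the time $t_1\in(0,T/2)$ may be
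arbitrarily small. A function is \emph{signed} on a cylinder if it, or its
negative, is bounded below there by a positive constant. Let
$e_1=(1,0,\dots,0)^\top$. We consider three alternative hypotheses.

\begin{itemize}
\item[(H1)] All $O_{i,d}$ equal a set $O_d\supset U^-\cup U^+$, and $B=e_1$. On
each end cylinder, $A$ is tridiagonal and the entries $a_{k+1,k}$, $a_{k,k+1}$
$(1\le k<n)$ are signed.
\item[(H2)] All $O_{i,d}$ equal a set $O_d\supset U^-\cup U^+$. On each end
cylinder, $A$ is constant and $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$.
\item[(H3)] $B=e_1$, and $\rho(t)\ge c\exp\big((t(T-t))^{-\kappa}\big)$ for some
$c>0$, $\kappa>1/3$. On each end cylinder, $a_{jk}=0$ for $j>k+1$ and the entries
$a_{k+1,k}$ are signed. Either the sets $O_{i,d}$ coincide, or the $\mu_i$ are
large in the sense of \eqref{large} below.
\end{itemize}

Throughout, $\sigma(t)=(T-t)^{-1/3}$.

\begin{theorem}\label{main}
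Assume one of {\rm(H1)}, {\rm(H2)}, {\rm(H3)}. Then every $g$ has a unique Nash
equilibrium. Moreover, there is $M>0$, depending only on $\Omega$ and $U^+$, with
the following property. For all $y^0\in L^2(\Omega)$ and all targets such that
\begin{equation}\label{target}
\sup_{0<t<T}\ \rho(t)^{-2}e^{M\sigma(t)}\|y_d^i\|_{O_{i,d}\times(t,T)}<\infty,
\qquad i=1,\dots,m,
\end{equation}
null controls exist, and exactly one of them minimizes $J$.
\end{theorem}

Under (H1) or (H2), one may take $\rho\equiv1$ and \emph{any} $\mu_i>0$.
Condition \eqref{target} holds if $e^{M\sigma}y_d^i\in L^2$. Under (H3) it holds
for all targets in $L^2$. For $\rho\equiv1$, this rate of decay is optimal up to
the value of $M$.

\begin{theorem}\label{sharp}
Let $\rho\equiv1$, let $A$ be constant, and let all $O_{i,d}$ equal $O_d$. Assume
$O_d\cap\omega_1\ne\emptyset$ and $B_1\neq0$. Then there are $M_0>0$ and $y_d$ with
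$e^{M_0\sigma}y_d\in L^2(O_d\times(0,T))$ such that no null control exists for
$y^0=0$ and $y_d^1=\dots=y_d^m=y_d$.
\end{theorem}

The closest earlier result is that of Li and Zhang \cite[Theorem 1.1]{LZ}. They
take $n=m=2$, $B=B_i=e_1$, a common set $O_d$ meeting $\omega$, and $a_{21}$ signed
on $(O_d\cap\omega)\times(0,T)$. They need large $\mu_i$ and a weight of the form
$\rho=\exp(c(t(T-t))^{-1/2})$. Case (H3) contains their theorem, and shows that it
holds for all $\mu_i>0$. It also allows $O_d\cap\omega=\emptyset$, with the sign
condition imposed in $\omega$.

Cases (H1) and (H2) are the main contribution, since they remove the weight. For
$n=2$, the only additional requirement in (H1) is that $a_{12}$ be signed on the
end cylinders. If $A$ is continuous on $\overline Q$, the sign conditions hold as
soon as $a_{12}a_{21}$ is nonzero somewhere in $O_d\cap\omega$ at $t=0$ and
somewhere in $O_d\cap\omega$ at $t=T$. This is an open and dense condition. If $A$
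is constant and $B_i=B$, the rank condition in (H2) is also necessary: when it
fails, a nontrivial linear combination of the $y_k$ solves a scalar equation
containing no control. We do not settle whether the weight can be dropped for
every variable $A$ with only $a_{21}$ signed; see Remark \ref{limit}.

Hierarchic control goes back to Lions \cite{Lions}. Stackelberg--Nash exact
controllability was proved for scalar second order equations in \cite{AFS,AFGS}
and for scalar fourth order equations in \cite{YL}. Systems with fewer leader
controls than equations are harder. A second order cascade system was considered
in \cite{HTP}. The corrigendum \cite{HTPc} reports an error in the proof of its
Carleman inequality and recovers controllability by modifying the follower costs.
Weights blowing up at $t=0$ and $t=T$ are used in \cite{LZ}, in \cite{EO} for
stochastic systems, and in \cite{GLY} for degenerate systems. Such weights
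essentially switch the followers off near the final time. They are avoided in
\cite{EO} when the followers track only the second component. We know of no
earlier proof without weights in which the followers track the whole state and
the leader acts on one equation. The necessity of decay of the targets, which
Theorem \ref{sharp} establishes in our setting, is raised as a question for second
order equations in \cite[Remark 1.3]{EO}.

The difficulty lies in the first adjoint equation. For $n=2$, the observed
component $\psi_1$ determines only $a_{21}\psi_2-\theta_1$, where $\psi$ solves a
backward system and $\theta$ a forward one. We separate these two terms by a weight
that increases so fast in time that the conjugated forward and backward operators
have disjoint characteristic sets. No coefficient is differentiated. This gives a
local estimate, which we combine with a Carleman estimate allowing faster time
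weights than that of Guerrero and Kassab \cite{GK}. A unique continuation argument
at $t=0$ then replaces the largeness of $\mu_i$.

Several tools are borrowed. The spatial Carleman weight is that of \cite{FI}, and
factorization into second order operators is used for the bi-Laplacian in
\cite{LR}. The successive local estimates for cascades follow \cite{GT}. The
elimination under (H2) is in the spirit of \cite{ABDG,CL}. For the
compactness--uniqueness method in null controllability, see \cite{Olive}.

Section 2 treats the Nash equilibrium, and Section 3 reduces Theorem \ref{main} to
an observability inequality. The weighted estimates are proved in Section 4 and
the inequality in Section 5. Section 6 contains the proof of Theorem \ref{sharp}.

\section{Nash equilibrium}

The operator $\Delta^2$ is self-adjoint and positive on
$D=\{u\in H^4(\Omega):u=\Delta u=0\text{ on }\partial\Omega\}$. All equations posed
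in $Q$ carry these boundary conditions. Put
$X(I)=H^1(I;L^2(\Omega))\cap L^2(I;D)$. Let $\Lambda f\in X(0,T)$ solve
$u_t+\Delta^2u+Au=f$, $u(0)=0$. The adjoint $\Lambda^*$ in $L^2(Q)$ solves the
backward equation with matrix $A^\top$ and zero final value. We have
\begin{equation}\label{energy}
\|(\Lambda f)(t)\|_\Omega\le C\|f\|_{\Omega\times(0,t)},\qquad
\|(\Lambda^*f)(t)\|_\Omega\le C\|f\|_{\Omega\times(t,T)}.
\end{equation}

\subsection{Existence and uniqueness}

Set $\Lambda_ik_i=\Lambda(\rho^{-1}\chi_{\omega_i}B_ik_i)$ for $k_i\in H_i$, and
define $\mathcal K$ on $H_1\times\dots\times H_m$ by
\[
(\mathcal Kk)_i=\frac{\mu_i}{\alpha_i}k_i+\Lambda_i^*\chi_{O_{i,d}}\sum_j\Lambda_jk_j.
\]

\begin{proposition}\label{nash}
Suppose that the sets $O_{i,d}$ coincide, or that
\begin{equation}\label{large}
\mu_i>\alpha_i\sum_j\|\Lambda_j\|^2,\qquad i=1,\dots,m.
\end{equation}
Then $\mathcal K$ is invertible and every $g$ has a unique Nash equilibrium.
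\end{proposition}

\begin{proof}
The second term of $\mathcal K$ contributes
$\|\sum_j\Lambda_jk_j\|_{O_{1,d}\times(0,T)}^2\geq0$ to $(\mathcal Kk,k)$ if the sets
coincide. In general it contributes at least $-\|k\|^2\sum_j\|\Lambda_j\|^2$. Thus
$\mathcal K$ is coercive in both cases, hence invertible.

The cost $J_i$ is finite exactly when $k_i=\rho h_i\in H_i$, and it is a strictly
convex quadratic function of $k_i$. Let $u$ be the state without followers. The
equilibria are then the solutions of
$(\mathcal Kk)_i=\Lambda_i^*\chi_{O_{i,d}}(y_d^i-u)$, $i=1,\dots,m$.
\end{proof}

\subsection{The optimality system}

The last equations say that
$\bar h_i=-\frac{\alpha_i}{\mu_i}\rho^{-2}B_i^\top\varphi^i$ on $\omega_i$, where
$\varphi^i=\Lambda^*\chi_{O_{i,d}}(y-y_d^i)$. Introduce the bounded symmetric matrices
$G_i=\frac{\alpha_i}{\mu_i}\rho^{-2}\chi_{\omega_i}B_iB_i^\top$. At equilibrium,
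\begin{equation}\label{opt}
\left\{\begin{array}{ll}
y_t+\Delta^2y+Ay=Bg\chi_\omega-\sum_iG_i\varphi^i,&y(0)=y^0,\\[1mm]
-\varphi^i_t+\Delta^2\varphi^i+A^\top\varphi^i=\chi_{O_{i,d}}(y-y^i_d),&\varphi^i(T)=0.
\end{array}\right.
\end{equation}

\section{Reduction to an observability inequality}

The adjoint of \eqref{opt} is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
-\psi_t+\Delta^2\psi+A^\top\psi=\sum_i\chi_{O_{i,d}}\gamma^i,&\psi(T)=\psi^T\in L^2(\Omega),\\[1mm]
\gamma^i_t+\Delta^2\gamma^i+A\gamma^i=-G_i\psi,&\gamma^i(0)=0.
\end{array}\right.
\end{equation}
Write $\gamma^i=\Lambda_il_i$ with
$l_i=-\frac{\alpha_i}{\mu_i}\rho^{-1}B_i^\top\psi|_{\omega_i}$. Then \eqref{adj}
becomes an equation for $l$ with operator $\mathcal K^*$. Under the assumptions of
Proposition \ref{nash}, it therefore has a unique solution in $L^2(Q)$, depending
continuously on the data. This remains true if sources in $L^2(Q)$ are added.

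\begin{proposition}\label{dual}
Under the assumptions of Proposition \ref{nash}, suppose that all solutions of
\eqref{adj} satisfy
\begin{equation}\label{obs}
\|\psi(0)\|_\Omega+\|e^{-M\sigma}\psi\|_Q\le C\|B^\top\psi\|_{\omega\times(0,T)}.
\end{equation}
If \eqref{target} holds, then for every $y^0\in L^2(\Omega)$ there is a unique null
control of least norm.
\end{proposition}

\begin{proof}
Test the equations in \eqref{opt} with $\psi$ and $\gamma^i$, respectively. This
gives
\begin{equation}\label{identity}
\int_\Omega y(T)\cdot\psi^T=\int_{\omega\times(0,T)}g\cdot B^\top\psi
+\int_\Omega y^0\cdot\psi(0)-\sum_i\int_{O_{i,d}\times(0,T)}y_d^i\cdot\gamma^i.
\end{equation}
By \eqref{energy} and \eqref{target},
\[
\Big|\int_{O_{i,d}\times(0,T)}y_d^i\cdot\gamma^i\Big|
=\Big|\int_Q\Lambda^*(\chi_{O_{i,d}}y_d^i)\cdot G_i\psi\Big|
\le C\|e^{-M\sigma}\psi\|_Q.
\]
So the last two terms of \eqref{identity} define a linear functional of
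$B^\top\psi|_{\omega\times(0,T)}$, which is bounded in $L^2$ by \eqref{obs}. The
Hahn--Banach and Riesz theorems provide $g$ for which the right side of
\eqref{identity} vanishes for all $\psi^T$. Hence the null controls form a nonempty
closed affine subspace, which has a unique element of least norm.
\end{proof}

From now on $z=(\psi,\theta)$, where $\theta=(\gamma^1,\dots,\gamma^m)$ under (H3), and
$\theta=\sum_i\gamma^i$ otherwise. In the latter case, with $G=\sum_iG_i$,
\begin{equation}\label{red}
-\psi_t+\Delta^2\psi+A^\top\psi=\chi_{O_d}\theta,\qquad
\theta_t+\Delta^2\theta+A\theta=-G\psi.
\end{equation}
Since $G=0$ in $\omega$, under (H1) or (H2) we have on the end cylinders
\begin{equation}\label{loc}
-\psi_t+\Delta^2\psi+A^\top\psi=\theta,\qquad\theta_t+\Delta^2\theta+A\theta=0.
\end{equation}
A \emph{solution on $[0,T)$} is a function $z$ that belongs to $X(0,T')$ for all
$T'<T$, has $\theta(0)=0$, and satisfies \eqref{red} (under (H3), the differential
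equations in \eqref{adj}). In all cases
\begin{equation}\label{ineq}
|-\psi_t+\Delta^2\psi|+|\theta_t+\Delta^2\theta|\le C|z|\quad\text{in }Q.
\end{equation}

\section{Carleman estimates for the coupled system}

Let $U$ be one of the balls $U^\pm$. Fix balls
$V_0\Subset V_1\Subset V_2\Subset V_3\Subset U$ concentric with $U$.

\subsection{A global estimate}

By \cite[Lemma 1.1]{FI}, there is a smooth $\eta$ on $\overline\Omega$, positive in
$\Omega$, zero on $\partial\Omega$, and with $\nabla\eta\ne0$ on
$\overline\Omega\setminus V_0$. Put $\phi=e^{L\eta}\geq1$ and $b=\max\phi$. In this
subsection, $|u|_\tau=\|e^{\tau\phi}u\|_\Omega$.

\begin{lemma}\label{ell}
There are $L,C,\tau_0\geq1$, depending only on $\Omega$ and $V_0$, such that
\[
\tau^3|u|_\tau^2\le C|(\zeta-\Delta)u|_\tau^2+C\tau^3\|e^{\tau\phi}u\|_{V_0}^2
\]
for all $\tau\ge\tau_0$, $u\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\zeta\in\mathbb C$
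with $|\Re\zeta|\le|\Im\zeta|+\tau^2$.
\end{lemma}

\begin{proof}
We may assume that $u$ is smooth. With $w=e^{\tau\phi}u$, we have
$e^{\tau\phi}(\zeta-\Delta)u=Sw+Kw$, where
\[
S=-\Delta-\tau^2|\nabla\phi|^2+\Re\zeta,\qquad
K=2\tau\nabla\phi\cdot\nabla+\tau\Delta\phi+\mathrm i\Im\zeta.
\]
Integration by parts gives an identity in which $\zeta$ does not appear:
\begin{align*}
2\Re(Sw,Kw)={}&\int_\Omega4\tau\nabla^2\phi(\nabla w,\nabla\bar w)
+\big(4\tau^3\nabla^2\phi(\nabla\phi,\nabla\phi)-\tau\Delta^2\phi\big)|w|^2
-2\tau\int_{\partial\Omega}\partial_\nu\phi\,|\partial_\nu w|^2\\
\ge{}&\tau^3\int_\Omega(4L^4|\nabla\eta|^4-CL^3)\phi^3|w|^2
-C\tau L\int_\Omega\phi|\nabla w|^2-C_L\tau\|w\|_\Omega^2.
\end{align*}
Here we used $\partial_\nu\phi\le0$, and $C$ is independent of $L$. Computing
$\Re(Sw,\phi w)$ and $\Im(Kw,\phi w)$, we find
\begin{align*}
\int_\Omega\phi|\nabla w|^2&\le\|Sw\|_\Omega\|\phi w\|_\Omega
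+|\Re\zeta|\int_\Omega\phi|w|^2+C\tau^2L^2\int_\Omega\phi^3|w|^2,\\
|\Im\zeta|\int_\Omega\phi|w|^2&\le\|Kw\|_\Omega\|\phi w\|_\Omega
+\frac12\int_\Omega\phi|\nabla w|^2+C\tau^2L^2\int_\Omega\phi^3|w|^2.
\end{align*}
The assumption on $\zeta$ then gives
\[
\int_\Omega\phi|\nabla w|^2\le2(\|Sw\|_\Omega+\|Kw\|_\Omega)\|\phi w\|_\Omega
+C\tau^2L^2\int_\Omega\phi^3|w|^2.
\]
By Young's inequality,
\[
\|Sw+Kw\|_\Omega^2\ge\tau^3\int_\Omega(4L^4|\nabla\eta|^4-CL^3)\phi^3|w|^2
-C_L\tau^2\|w\|_\Omega^2.
\]
Choose $L$ so that $4L^4|\nabla\eta|^4-CL^3\ge1$ outside $V_0$, and then take
$\tau_0$ large.
\end{proof}

We fix this $L$.

\begin{lemma}\label{carl}
There are $C,\tau_0$ and $0<\delta\le1/(2b+2)$, depending only on $\Omega$, $V_0$
and $V_1$, with the following property. Let $\tau\ge\tau_0$, let $I$ be a bounded
open interval, and let $\Psi\in C^2(\overline I)$ satisfy
\begin{equation}\label{Psi}
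|\Psi'|\le\tau^4,\qquad|\Psi''|\le\delta\tau^3(\tau^3+|\Psi'|).
\end{equation}
Then, for either sign and every $u\in X(I)$ vanishing near the ends of $I$,
\[
\tau^6\|e^{\tau\phi-\Psi}u\|^2_{\Omega\times I}
\le C\|e^{\tau\phi-\Psi}(\pm u_t+\Delta^2u)\|^2_{\Omega\times I}
+C\tau^7\|e^{\tau\phi-\Psi}u\|^2_{V_1\times I}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a stationary estimate.} Let $u\in D$ and $\lambda\in\mathbb C$ with
$|\Re\lambda|\le\tau^4$. Put $f=(\Delta^2+\lambda)u$ and $Z=\|e^{\tau\phi}u\|_{V_1}$.
Take $\xi\in C_c^\infty(V_1;[0,1])$ equal to $1$ on $V_0$, and set
$Z_1=|\xi\nabla u|_\tau$, $Z_2=|\xi^2\Delta u|_\tau$. Integration by parts gives
\[
Z_1^2\le Z_2Z+C\tau Z_1Z,\qquad
\Re(\Delta^2u,\xi^4e^{2\tau\phi}u)\ge Z_2^2-C\tau Z_2Z_1-C\tau^2Z_2Z.
\]
Consequently
\begin{equation}\label{cacc}
\Re(\Delta^2u,\xi^4e^{2\tau\phi}u)\ge\tfrac12Z_2^2-C\tau^4Z^2,
\end{equation}
and so $Z_2^2\le C|f|_\tau Z+C\tau^4Z^2$.

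Choose $\zeta$ with $\zeta^2=-\lambda$. Then $|\Re\zeta|\le|\Im\zeta|+\tau^2$. The
functions $u_\pm=(\pm\zeta-\Delta)u$ vanish on $\partial\Omega$ and solve
$(\mp\zeta-\Delta)u_\pm=f$. Lemma \ref{ell} and the bound on $Z_2$ yield
\[
\tau^3|u_\pm|_\tau^2\le C|f|_\tau^2+C\tau^3(\tau^4+|\lambda|)Z^2.
\]
Now $2\zeta u=u_+-u_-$, and Lemma \ref{ell} also gives
$\tau^3|u|_\tau^2\le C|u_+|_\tau^2+C\tau^3Z^2$. Combining these facts,
\begin{equation}\label{frozen}
|u|_\tau^2\le\frac{C}{\tau^3(\tau^3+|\lambda|)}|(\Delta^2+\lambda)u|_\tau^2
+C\tau\|e^{\tau\phi}u\|_{V_1}^2.
\end{equation}

\emph{Step 2: localization in time.} Now let $u$ be as in the statement. Set
$v=e^{-\Psi}u$ and $F=e^{-\Psi}(\pm u_t+\Delta^2u)$, so that
$\pm(v_t+\Psi'v)+\Delta^2v=F$. Define
\[
\nu(t)=\big(\delta\tau^3(\tau^3+|\Psi'(t)|)\big)^{1/2},
\]
and let $r$ be a primitive of $\nu$. By \eqref{Psi}, $|\Psi''|\le\nu^2$ and
$|\nu'|\le\nu^2/2$. Take $\xi_0\in C_c^\infty(-1,1)$ with
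$\sum_{j\in\mathbb Z}\xi_0(\cdot-j)^2=1$, and put $v_j=\xi_0(r-j)v$.

In each nonempty $I_j=\{t\in I:|r(t)-j|<1\}$ choose a point $s_j$. Since
$|d\log\nu/dr|\le1/2$, on $I_j$ we have $\nu\le C\nu(s_j)$ and
$|\Psi'-\Psi'(s_j)|\le C\nu(s_j)$. Hence
\[
\big|\pm(\partial_t+\Psi'(s_j))v_j+\Delta^2v_j\big|
\le\chi_{I_j}\big(|F|+C\nu(s_j)|v|\big),
\]
with $C$ independent of $\delta$. Take the Fourier transform in $t$, apply
\eqref{frozen} with $\Re\lambda=\pm\Psi'(s_j)$, and sum over $j$. We obtain
\[
\int_I|v|_\tau^2\le C\tau^{-6}\int_I|F|_\tau^2+C\delta\int_I|v|_\tau^2
+C\tau\|e^{\tau\phi}v\|^2_{V_1\times I}.
\]
The middle term on the right is absorbed when $\delta$ is small.
\end{proof}

\begin{proposition}\label{global}
Let $z$ be a solution on $[0,T)$ and $\overline I\subset[0,T)$. Let $\Psi$ satisfy
\eqref{Psi}, and let $\xi\in C_c^1(I;[0,1])$ with $|\xi'|\le\tau^4$. If $\tau$
exceeds a constant independent of $z,I,\Psi,\xi$, then
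\[
\|\xi e^{-\Psi}z\|_{\Omega\times I}\le e^{b\tau}
\big(\|e^{-\Psi}z\|_{V_1\times I}+\|e^{-\Psi}z\|_{\Omega\times\supp\xi'}\big).
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{carl} to each component of $\xi z$, and absorb the terms coming
from \eqref{ineq}. Since $1\le\phi\le b$, we get the inequality with the additional
factor $C\tau e^{-\tau}$ on the right. This factor is at most $1$ for large $\tau$.
\end{proof}

\subsection{A local estimate}

Here we use only the differential equations for $z$ in a cylinder
$U\times\mathcal I$ on which $A$ has the structure prescribed in (H1), (H2) or
(H3). We assume that $z$, $z_t$ and the space derivatives up to order four are
locally square integrable. Put
\[
\Pi z=B^\top\psi\ \text{ under (H1) or (H2)},\qquad
\Pi z=(\psi_1,\theta)\ \text{ under (H3)}.
\]
Let $V\Subset V'\Subset U$ be concentric balls, $I$ an interval, and $h>0$ a small
parameter. For $0\le r\le1$, let $\cC_r$ be the product of the ball $(1-r)V+rV'$
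and the $rh^3$-neighborhood of $I$. Thus $\cC_0=V\times I$. We assume
$\cC_1\Subset U\times\mathcal I$. Set $\epsilon=4^{-n}$, and consider smooth real
weights $\Phi$ satisfying on $\cC_1$
\begin{gather}
|\partial_t^j\partial_x^\alpha\Phi|\le C_{j,\alpha}h^{-1-3j}\quad(j+|\alpha|\ge1),\label{upper}\\
\Phi_t\ge h^{\epsilon-4}.\label{lower}
\end{gather}
The constants below, and the required smallness of $h$, are independent of $I$ and
$z$. They depend on $\Phi$ only through the $C_{j,\alpha}$.

\begin{proposition}\label{local}
Assume \eqref{upper} and \eqref{lower}. There are $C,p_0>0$ such that, for small $h$,
\begin{equation}\label{localest}
\|e^{-\Phi}z\|_{\cC_0}\le Ch\|e^{-\Phi}z\|_{\cC_1}+Ch^{-p_0}\|e^{-\Phi}\Pi z\|_{\cC_1}.
\end{equation}
Under {\rm(H1)} or {\rm(H3)}, condition \eqref{upper} alone gives, with
$\vartheta=2^{1-n}$,
\begin{equation}\label{cascade}
\|e^{-\Phi}z\|_{\cC_0}\le Ch^{-4}\|e^{-\Phi}z\|_{\cC_1}^{1-\vartheta}
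\|e^{-\Phi}(\psi_1,\theta)\|_{\cC_1}^{\vartheta}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the conjugated operators.} Put $\beta=h^4\Phi_t$,
$R=h^4e^{-\Phi}\Delta^2e^\Phi$ and
\[
P_\pm=h^4e^{-\Phi}(\pm\partial_t+\Delta^2)e^\Phi=\pm(h^4\partial_t+\beta)+R.
\]
We have $R=h^4\Delta^2+\sum_{|\alpha|\le3}c_\alpha(h\partial_x)^\alpha$. By
\eqref{upper}, the functions $c_\alpha$, $\beta$, $h^3\partial_tc_\alpha$ and
$h^3\partial_t\beta$ are bounded uniformly in $h$, with all their space derivatives.
Apply the interior $L^2$ estimate for $\pm\partial_t+\Delta^2$ on cylinders of radius
$h$ and height $h^4$, on which $\Phi$ has bounded oscillation. Summing over a
covering, we get for fixed $r<r'$
\begin{equation}\label{interior}
\|h^4f_t\|_{\cC_r}+\sum_{|\alpha|\le4}\|(h\partial_x)^\alpha f\|_{\cC_r}
\le C\big(\|P_\pm f\|_{\cC_{r'}}+\|f\|_{\cC_{r'}}\big).
\end{equation}

In the rest of this proof, unmarked norms and inner products are those of
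$L^2(\cC_1)$. The symmetric and antisymmetric parts of $P_\pm$ are
\[
S_\pm=\pm\beta+\tfrac12(R+R^*),\qquad K_\pm=\pm h^4\partial_t+\tfrac12(R-R^*).
\]
In particular,
\begin{equation}\label{gap}
S_+-S_-=2\beta.
\end{equation}
For $f\in C_c^\infty(\cC_1)$,
\[
\|P_\pm f\|^2=\|S_\pm f\|^2+\|K_\pm f\|^2+([S_\pm,K_\pm]f,f).
\]
The commutator is $h$ times an operator of order at most six in $h\partial_x$, whose
coefficients are bounded with all their space derivatives. Integration by parts
and the ellipticity of $S_\pm$ give
\[
|([S_\pm,K_\pm]f,f)|\le Ch\sum_{|\alpha|\le4}\|(h\partial_x)^\alpha f\|^2
\le Ch(\|S_\pm f\|^2+\|f\|^2).
\]
As $P_\pm^*=2S_\pm-P_\pm$, it follows that
\begin{equation}\label{normal}
\|S_\pm f\|+\|P_\pm^*f\|\le C\|P_\pm f\|+Ch^{1/2}\|f\|.
\end{equation}
By density this holds for compactly supported $f$ with the regularity of $z$.

By a cut-off we mean a function $\xi\in C_c^\infty(\cC_r;[0,1])$ with
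$|\partial_x^\alpha\xi|\le C_\alpha$ and $|\xi_t|\le Ch^{-3}$. It can be chosen equal
to $1$ on $\cC_{r_0}$ for any fixed $r_0<r$.

\emph{Step 2: proof of \eqref{cascade}, and the case {\rm(H3)}.} Let
$v=e^{-\Phi}\psi$ and $E=\|e^{-\Phi}z\|$. We may assume $E>0$. For $k<n$, the $k$-th
equation for $\psi$ gives
\[
|a_{k+1,k}v_{k+1}+h^{-4}P_-v_k|\le C|(v_1,\dots,v_k,e^{-\Phi}\theta)|.
\]
Test with $\xi v_{k+1}$, where $\xi$ is a cut-off in $\cC_{r'}$, $r'<1$. By
\eqref{interior}, $\|P_-^*(\xi v_{k+1})\|\le CE$. Since $a_{k+1,k}$ is signed,
\[
\|v_{k+1}\|_{\cC_r}^2\le Ch^{-4}E\,\|(v_1,\dots,v_k,e^{-\Phi}\theta)\|_{\cC_{r'}},
\qquad r<r'.
\]
The numbers $x_k=E^{-1}\|(v_1,\dots,v_k,e^{-\Phi}\theta)\|_{\cC_{1-k/n}}\le1$ therefore
satisfy $x_{k+1}\le Ch^{-2}x_k^{1/2}$. Hence $x_n\le Ch^{-4}x_1^\vartheta$, which proves
\eqref{cascade}. Under (H3), Young's inequality then gives \eqref{localest}.

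\emph{Step 3: the case {\rm(H1)}.} We now scale the components differently:
\[
v_k=h^{4(k-2)}e^{-\Phi}\psi_k,\qquad w_k=h^{4(k-1)}e^{-\Phi}\theta_k,\qquad
E(r)=\|(v,w)\|_{\cC_r}.
\]
Since $A$ is tridiagonal, \eqref{loc} becomes
\begin{align}
P_-v_k+a_{k+1,k}v_{k+1}&=w_k+O(h^4|v|),\label{veq}\\
P_+w_k+a_{k,k+1}w_{k+1}&=O(h^4|w|),\label{weq}
\end{align}
where terms with index $n+1$ are absent.

Fix $0<r'\le1$ and write $E=E(r')$. We say that $f=O_a$ if
$\|f\|_{\cC_r}\le C_rh^aE$ for every $r<r'$. All cut-offs are supported in such
cylinders $\cC_r$. By \eqref{interior}, each component $f$ of $(v,w)$ satisfies
\begin{equation}\label{cut}
\|[P_\pm,\xi]f\|\le ChE,\qquad
\|P_-^*(\xi^2f)\|+\|P_-^*(\beta\xi^2f)\|\le CE.
\end{equation}
Together with \eqref{normal}, this shows for $0<a\le1/2$ that
\begin{equation}\label{imp}
P_\pm f=O_a\quad\Longrightarrow\quad
\|S_\pm(\xi f)\|+\|P_\pm^*(\xi f)\|\le Ch^aE.
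\end{equation}

We start from the last equation, which gives $P_+w_n=O_{1/2}$. Suppose that
$P_+w_{k+1}=O_a$, with $a\le1/2$. Test \eqref{weq} with $\xi w_{k+1}$. Since
$a_{k,k+1}$ is signed, \eqref{imp} gives
\[
\int\xi w_{k+1}^2\le C|(w_k,P_+^*(\xi w_{k+1}))|+Ch^4E^2\le Ch^aE^2.
\]
Thus $w_{k+1}=O_{a/2}$, and then $P_+w_k=O_{a/2}$ by \eqref{weq}. After $n-1$ steps,
$w_2,\dots,w_n$ and $P_+w_1$ are all $O_{2^{-n}}$.

The right sides of \eqref{veq} are therefore $O_{2^{-n}}$ for $k\ge2$. Repeat the
argument for these equations, using $P_-$ and the signs of $a_{k+1,k}$. After $n-2$
further steps the exponent is $4^{1-n}=4\epsilon$, and
\begin{equation}\label{most}
w_2,\dots,w_n,\quad v_3,\dots,v_n,\quad P_+w_1,\quad P_-v_2\qquad\text{are }O_{4\epsilon}.
\end{equation}

It remains to separate $v_2$ from $w_1$. By \eqref{gap}, \eqref{imp} and
\eqref{most},
\[
2|(\beta\xi w_1,\xi v_2)|=|(S_+(\xi w_1),\xi v_2)-(\xi w_1,S_-(\xi v_2))|
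\le Ch^{4\epsilon}E^2.
\]
Test \eqref{veq} for $k=1$ with $\beta\xi^2v_2$. Using $\beta\ge h^\epsilon$, the sign of
$a_{21}$ and \eqref{cut}, we obtain
\[
h^\epsilon\|\xi v_2\|^2\le Ch^{4\epsilon}E^2+C\|v_1\|E.
\]
Testing the same equation with $\xi^2w_1$ gives
\[
\|\xi w_1\|^2\le C\|\xi v_2\|^2+C\|v_1\|E+Ch^4E^2.
\]
With \eqref{most} and Young's inequality, we conclude that
\[
E(r)^2\le Ch^\epsilon E(r')^2+Ch^{-1}\|v_1\|^2,\qquad0\le r<r'\le1.
\]
Iterating over $j$ nested cylinders gives
$E(0)^2\le C_jh^{j\epsilon}E(1)^2+C_jh^{-1}\|v_1\|^2$. The scaling factors differ by at
most $h^{-4n}$, so \eqref{localest} follows on choosing $j\epsilon\ge8n+2$.

\emph{Step 4: the case {\rm(H2)}.} For $(\lambda,p)\in\mathbb C^2$, define a linear
map on $\mathbb C^{2n}$ by
\[
\mathcal M(\lambda,p)(\psi,\theta)=
\big((p-\lambda+A^\top)\psi-\theta,\ (p+\lambda+A)\theta,\ B^\top\psi\big).
\]
We claim that it is injective outside a finite set. By the rank condition, no
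eigenvector of $A^\top$ lies in $\ker B^\top$. A nonzero vector in the kernel of
$\mathcal M$ must therefore have $\theta\ne0$. This forces $p=-\lambda-\nu$ for an
eigenvalue $\nu$ of $A$.

On this line, consider the point $\lambda=-\mathrm i\Im\nu$. A vector in the kernel
satisfies $\theta=(A-\nu)^*\psi$ and $(A-\nu)\theta=0$, so $\theta=0$. Thus $\mathcal M$
is injective at one point of each of these finitely many lines. Its minors are
polynomials, and the claim follows.

By Hilbert's Nullstellensatz, the ideal generated by the maximal minors of
$\mathcal M$ contains a monic polynomial $q(\lambda)$. Cramer's rule gives a
polynomial matrix $\mathcal N$ with $\mathcal N\mathcal M=q(\lambda)\mathrm{Id}$.
Substituting $(\partial_t,\Delta^2)$ for $(\lambda,p)$ and using \eqref{loc}, we find
\begin{equation}\label{elim}
q(\partial_t)z=\mathcal L(B^\top\psi)\quad\text{in }U\times\mathcal I,
\end{equation}
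where $\mathcal L$ is a differential operator with constant coefficients.

Let $E=\|e^{-\Phi}z\|$. Derivatives of $z$ also solve \eqref{loc}. Repeated use of
\eqref{interior}, after mollification, gives for every space-time multi-index
$\alpha$ and $r<1$
\begin{equation}\label{higher}
\|e^{-\Phi}\partial^\alpha z\|_{\cC_r}\le Ch^{-4|\alpha|}E.
\end{equation}
Let $\lambda$ be a root of $q$. If $f$ has compact support in time, then
\[
\Re\int e^{-2\Phi}(f_t-\lambda f)\bar f=\int(\Phi_t-\Re\lambda)e^{-2\Phi}|f|^2.
\]
Using \eqref{lower} and a cut-off, we deduce for general $f$ and $r<r'$ that
\[
\|e^{-\Phi}f\|_{\cC_r}\le C\|e^{-\Phi}(f_t-\lambda f)\|_{\cC_{r'}}
+Ch^{1-\epsilon}\|e^{-\Phi}f\|_{\cC_{r'}}.
\]
By iteration, $h^{1-\epsilon}$ can be replaced by any fixed power of $h$. Apply this
to the factors of $q$ one after another, and bound the remainders by
\eqref{higher}. This gives
\[
\|e^{-\Phi}z\|_{\cC_0}\le C\|\xi e^{-\Phi}\mathcal L(B^\top\psi)\|+ChE,
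\]
with a cut-off $\xi$ in $\cC_{1/2}$. Finally, moving one copy of $\mathcal L$ by
integration by parts and using \eqref{higher},
\[
\|\xi e^{-\Phi}\mathcal L(B^\top\psi)\|^2\le Ch^{-C}\|e^{-\Phi}B^\top\psi\|\,E.
\]
Young's inequality completes the proof of \eqref{localest}.
\end{proof}

\begin{remark}\label{limit}
The sign of $a_{21}$ alone does not make \eqref{loc} locally observable. Take $n=2$,
$a_{21}=1$, $a_{12}=0$ and $a_{11}=a_{22}=-t/2$. Every smooth solution of
$v_t+\Delta^2v-\frac t2v=0$ gives a solution $\psi=(0,v)$, $\theta=(v,-2v_t)$ of
\eqref{loc} with $\psi_1=0$. Our method does not decide the unweighted problem for
such coefficients.
\end{remark}

\section{Observability of the coupled system}

In this section we assume one of (H1), (H2), (H3). We first use the cylinder at
$t=0$ to prove unique continuation.

\begin{lemma}\label{uc}
If $z$ is a solution on $[0,T)$ and $B^\top\psi=0$ in $\omega\times(0,T)$, then $z=0$.
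\end{lemma}

\begin{proof}
Take $U=U^-$. Constants in this proof may depend on $z$.

\emph{Step 1.} We show that there are $c>0$ and $\kappa>1/3$ such that
\begin{equation}\label{flat}
\|z\|_{V_1\times(0,\ell)}\le C\exp(-c\ell^{-\kappa})\quad\text{for small }\ell>0.
\end{equation}
Under (H1) or (H3), use \eqref{cascade} with $\Phi=0$, $I=(\ell/2,\ell)$ and
$h^3=\ell/4$. Since $\psi_1=0$,
\begin{equation}\label{cas0}
\|z\|_{V\times(\ell/2,\ell)}\le C\ell^{-4/3}\|\theta\|_{V'\times(0,2\ell)}^\vartheta.
\end{equation}
Under (H3), \eqref{energy} and the growth of $\rho$ give
$\|\theta\|_{\Omega\times(0,2\ell)}\le C\exp(-c\ell^{-\kappa})$. Summing \eqref{cas0} over
dyadic intervals proves \eqref{flat}.

Under (H1) or (H2), test the second equation in \eqref{loc} with $\xi(x)^4\theta$,
where $\xi\in C_c^\infty(V';[0,1])$ equals $1$ on $V$. The unweighted form of
\eqref{cacc} and $\theta(0)=0$ give
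$\|\theta(t)\|_V^2\le C\int_0^t\|\theta(s)\|_{V'}^2ds$. By iteration,
\begin{equation}\label{thetaflat}
\|\theta(t)\|_V=O(t^k)\quad\text{for all }k\text{ and all }V\Subset U.
\end{equation}

Under (H2), \eqref{elim} shows that $z$ is an exponential polynomial in $t$ on
$U\times(0,t_1)$. Hence $\theta=0$ there, by \eqref{thetaflat}. The first equation in
\eqref{loc} then gives $B^\top(A^\top)^k\psi=0$ for all $k$, by induction. So $z=0$ on
this cylinder, and \eqref{flat} holds.

Under (H1), \eqref{cas0} and \eqref{thetaflat} show that $z(0)=0$ in $U$, because $z$
is continuous with values in $L^2(\Omega)$. In $U$, extend $z$ by zero to negative
times, and extend $A$ evenly in $t$. Then $z$ solves \eqref{loc} on
$U\times(-t_1,t_1)$, with the regularity and signs needed in Proposition
\ref{local}. Choose a smooth $\eta_0\ge0$ with $\eta_0=0$ on $V_1$ and $\eta_0=2$ outside
$V_2$. Apply \eqref{localest} with
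\[
V=V_2,\quad V'=V_3,\quad\ell=h^{3-\epsilon},\quad I=(0,2\ell),\quad
\Phi=h^{-1}\eta_0(x)+h^{\epsilon-4}t.
\]
Almost everywhere in $\cC_1\setminus\cC_0$, either $z=0$ or $\Phi\ge2/h$. After
absorption, $\|e^{-\Phi}z\|_{\cC_0}\le Ce^{-2/h}$. Since $\Phi\le1/h$ on
$V_1\times(0,\ell)$, we get \eqref{flat} with $\kappa=1/(3-\epsilon)$.

\emph{Step 2.} We prove that $z(0)=0$ in $\Omega$. For large $\tau$, define $\ell>0$ by
$\cosh(\delta\tau^3\ell)=(2b+2)\tau$. Then $\tau^{-3}\le\ell\le C\tau^{-3}\log\tau$. On
$I=(0,2\ell)$ put
\[
\Psi(t)=\cosh(\delta\tau^3(t-\ell)).
\]
This function satisfies \eqref{Psi}, because $\cosh\le1+|\sinh|$ and
$\delta(2b+2)\le1$. Let $\xi=\xi_1(\Psi/\tau)$, where $\xi_1$ is a fixed smooth function
with values in $[0,1]$, equal to $1$ on $[0,b+1]$ and to $0$ on $[2b+1,\infty)$. Then
$|\xi'|\le C\tau^3$, and $\Psi\ge(b+1)\tau$ on $\supp\xi'$. Proposition \ref{global} and
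\eqref{flat} give
\[
\|z\|_{\Omega\times\{|t-\ell|<\tau^{-3}\}}
\le C\exp\big(b\tau-c(2\ell)^{-\kappa}\big)+Ce^{-\tau}\le Ce^{-\tau},
\]
since $3\kappa>1$. Multiply by $\tau^{3/2}$ and let $\tau\to\infty$. By continuity,
$z(0)=0$.

\emph{Step 3.} We finish with the classical convexity argument of \cite{LP}. The
operator $\mathcal Dz=(-\Delta^2\psi,\Delta^2\theta)$ is self-adjoint, and
$|z_t+\mathcal Dz|\le C|z|$. Fix $T'<T$ and a smooth $\xi(t)$ equal to $1$ on $[0,T']$
and to $0$ near $T$. The function $v=e^{k(T-t)^2}\xi z$ vanishes at both ends of
$[0,T]$. Hence
\begin{align*}
2k\|v\|_Q^2&=2\int_Qv_t\cdot(\mathcal D+2k(T-t))v
\le\|v_t+(\mathcal D+2k(T-t))v\|_Q^2\\
&\le C\|v\|_Q^2+Ce^{2k(T-T')^2}.
\end{align*}
Letting $k\to\infty$ gives $z=0$ on $(0,T')$.
\end{proof}

\begin{proposition}\label{observ}
Inequality \eqref{obs} holds with a constant $M$ depending only on $\Omega$ and $U^+$.
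\end{proposition}

\begin{proof}
Take $U=U^+$, and let $z\in L^2(Q)$ come from a solution of \eqref{adj}. For large $j$
set
\[
I_j=\{t:2^{j+1}<\sigma(t)<2^{j+2}\},\qquad I_j^*=\{t:2^j<\sigma(t)<2^{j+3}\}.
\]
Up to two points, $I_j^*=I_{j-1}\cup I_j\cup I_{j+1}$. Note that $\sigma'=\sigma^4/3$.

\emph{Step 1: from $\Omega$ to $V_1$.} Fix a smooth $F\ge0$ on $[1,8]$ with $F=0$ on
$[2,4]$ and $F=b+1$ outside $(3/2,6)$. Fix $\xi_2\in C_c^\infty((1,8);[0,1])$ equal to
$1$ on $[3/2,6]$. For a parameter $s\geq b+1$, put
\[
M=s^2,\qquad\tau=s2^j,\qquad\Psi=M\sigma+\tau F(2^{-j}\sigma),\qquad
\xi=\xi_2(2^{-j}\sigma).
\]
If $s\ge2\max|F'|$, then on $I_j^*$
\[
cs^22^{4j}\le\Psi'\le Cs^22^{4j},\qquad|\Psi''|\le Cs^22^{7j},\qquad|\xi'|\le C2^{3j},
\]
with $c,C$ independent of $s$ and $j$. Thus \eqref{Psi} holds once $s$ is large. We
fix such an $s$, which depends only on $\Omega$ and $U^+$. Since
$b\tau\le(M-1)\sigma$ on $I_j^*$, Proposition \ref{global} gives, for large $j$,
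\[
\|e^{-M\sigma}z\|_{\Omega\times I_j}\le\|e^{-\sigma}z\|_{V_1\times I_j^*}
+e^{-\tau}\|e^{-M\sigma}z\|_{\Omega\times I_j^*}.
\]
Square, sum over $j\ge j_0$ with $j_0$ large, and absorb. On the remaining time
interval $\sigma$ is bounded, so
\begin{equation}\label{one}
\|e^{-M\sigma}z\|_Q\le C\|e^{-\sigma}z\|_{V_1\times(0,T)}+C\|e^{-2M\sigma}z\|_Q.
\end{equation}

\emph{Step 2: from $z$ to $B^\top\psi$.} Choose a smooth $\eta_1\ge1$ with $\eta_1=1$ on
$V_1$ and $\eta_1=2M$ outside $V_2$. Let
\[
\Phi=\sigma(t)\eta_1(x),\qquad h=2^{-j-3},\qquad I=I_j,\qquad V=V_2,\qquad V'=V_3.
\]
Then $\cC_1\subset V_3\times I_j^*$. Conditions \eqref{upper} and \eqref{lower} hold
uniformly for large $j$, and $h^{-p_0}e^{-\Phi}\le C$ on $\cC_1$. By \eqref{localest},
\[
\|e^{-\Phi}z\|_{V_2\times I_j}\le C2^{-j}\|e^{-\Phi}z\|_{V_3\times I_j^*}
+C\|\Pi z\|_{V_3\times I_j^*}.
\]
Square, sum and absorb as before. Since $\Phi=2M\sigma$ on $V_3\setminus V_2$, we get
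\[
\|e^{-\sigma}z\|_{V_1\times(0,T)}\le C\|\Pi z\|_{\omega\times(0,T)}+C\|e^{-2M\sigma}z\|_Q.
\]
Under (H3), we also have
$\|\theta\|_Q\le C\|\rho^{-2}\psi\|_Q\le C\|e^{-2M\sigma}z\|_Q$, because $\kappa>1/3$. In
all three cases, \eqref{one} now yields
\begin{equation}\label{compact}
\|e^{-M\sigma}z\|_Q\le C\|B^\top\psi\|_{\omega\times(0,T)}+C\|e^{-2M\sigma}z\|_Q.
\end{equation}

\emph{Step 3: removal of the last term.} Apply parabolic regularity forward to
$\theta$, and backward to a time cut-off of $\psi$. For every $T'<T$ this gives
\begin{equation}\label{reg}
\|z\|_{X(0,T')}\le C_{T'}\|e^{-M\sigma}z\|_Q.
\end{equation}
Suppose that there are solutions $z^k$ with $\|e^{-M\sigma}z^k\|_Q=1$ and
$\|B^\top\psi^k\|_{\omega\times(0,T)}\to0$. By \eqref{reg}, a subsequence converges
weakly in $X(0,T')$ and strongly in $L^2(\Omega\times(0,T'))$ for every $T'<T$. The
limit is a solution on $[0,T)$, and it is zero by Lemma \ref{uc}. Moreover,
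\[
\|e^{-2M\sigma}z^k\|_{\Omega\times(T',T)}\le e^{-M\sigma(T')}.
\]
Hence $\|e^{-2M\sigma}z^k\|_Q\to0$ along the subsequence, contradicting
\eqref{compact}. Therefore
$\|e^{-M\sigma}z\|_Q\le C\|B^\top\psi\|_{\omega\times(0,T)}$. The bound for $\psi(0)$
follows from \eqref{reg}.
\end{proof}

Theorem \ref{main} follows from Propositions \ref{nash}, \ref{dual} and
\ref{observ}.

\section{Optimality of the condition on the targets}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $M_0>0$, and suppose that a null control exists for $y^0=0$ and every
$y_d\in e^{-M_0\sigma}L^2(O_d\times(0,T))$. By \eqref{identity} and the uniform
boundedness principle,
\begin{equation}\label{false}
\|e^{-M_0\sigma}\theta\|_{O_d\times(0,T)}\le C\|B^\top\psi\|_{\omega\times(0,T)}
\end{equation}
for all solutions of \eqref{red} with $\theta(0)=0$ and $\psi(T)\in L^2(\Omega)$. This
extends to complex solutions. We show that it fails for small $M_0$.

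There is a cube $W\Subset O_d\cap\omega_1$ that is contained in, or disjoint from,
each $\omega_i$. On $W$ the matrix $G$ is constant and nonzero; from now on $G$ denotes
this value. After a translation, $W=(-2r,2r)^N$. Choose $\mathbf e\in\mathbb R^n$ with
$G\mathbf e\ne0$. For large complex $p$, the implicit function theorem gives a
holomorphic solution $Y(p)=-G/(2p)+O(|p|^{-2})$ of
\[
2pY+AY+YA^\top-Y^2+G=0.
\]
Put
\[
u(t,p)=e^{(t-T)(p+A^\top-Y(p))}\mathbf e,\qquad Z(t,p)=\big(u(t,p),Y(p)u(t,p)\big).
\]
For large $|\xi|$, the function $e^{\mathrm i\xi\cdot x}Z(t,|\xi|^4)$ solves
\eqref{red} in $W\times(0,T)$.

Let $\Gamma$ be a cube of half-side $\delta_0\le r$ centered at a unit vector $\xi^0$.
Take $\delta_0$ so small that $1/2\le\Re\big((\xi\cdot\xi)^2\big)\le2$ whenever
$\Re\xi\in\Gamma$ and $|\Im\xi|\le\delta_0$. For large $k$, define
\[
z^k(x,t)=\int_\Gamma
e^{k(\mathrm i\xi\cdot x-(\xi-\xi^0)\cdot(\xi-\xi^0))}
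Z\big(t,k^4(\xi\cdot\xi)^2\big)\,d\xi.
\]
If $|x_j|\ge r$, shift the path of $\xi_j$ by
$\mathrm i(\operatorname{sgn}x_j)\delta_0/2$. On the shifted segment and on the two
connecting segments, the exponential has modulus at most $e^{-k\delta_0^2/4}$. Also
$|Z|\le Ce^{-k^4(T-t)/2}$. Thus $z^k$ and its space derivatives up to order three are
$O(e^{-ck})$ wherever $\max_j|x_j|\ge r$ or $t\le T/2$.

Multiply $z^k$ by a fixed smooth function supported in $W\times(0,T]$ and equal to
$1$ on $[-r,r]^N\times[T/2,T]$. The product solves \eqref{red} in $Q$ up to sources of
size $O(e^{-ck})$. By the well-posedness noted in Section 3, a correction of size
$O(e^{-ck})$ in $L^2(Q)$ turns it into an exact solution with $\theta(0)=0$. Since
$W\cap\omega=\emptyset$, the right side of \eqref{false} is $O(e^{-ck})$ for this
solution, with $c>0$ independent of $M_0$.

For $|x|\le k^{-2}$ and $T-t\le k^{-3}$, the second component $\theta^k$ of $z^k$
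satisfies
\[
\theta^k(x,t)=-\int_\Gamma
\frac{e^{-k|\xi-\xi^0|^2-k^4|\xi|^4(T-t)}}{2k^4|\xi|^4}\big(G\mathbf e+o(1)\big)\,d\xi,
\]
where $o(1)$ is uniform as $k\to\infty$. Hence $|\theta^k|\ge k^{-C}e^{-2k^4(T-t)}$
there. Restrict to $ak^{-3}<T-t<2ak^{-3}$, with $0<a<1/2$ fixed. For large $k$, the
left side of \eqref{false} is at least
\[
k^{-C}\exp\big(-(4a+M_0a^{-1/3})k\big)-Ce^{-ck}.
\]
Choose $a$, and then $M_0$, so that $4a+M_0a^{-1/3}<c$. Letting $k\to\infty$
contradicts \eqref{false}.
\end{proof}

\end{document}
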